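\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
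\allowdisplaybreaks

\title{The Optimal Number of Passes for N-block Convex Optimization\\ with Few Coupling Constraints and Random Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex programs in which $N$ blocks are tied by $d$ linear or nonlinear constraints, and each block is held by a worker that responds to prices. We assume that the blocks are bounded and that the right-hand side is uniformly distributed on a cube of half-width $\sigma$, whose double contains only feasible right-hand sides. The blocks need not be smooth, strongly convex or random. Fix $a>0$, and let $d/\sigma$ be at most a small power of $N$. With high probability, our algorithm finds an exactly feasible point whose average cost is within $N^{-a}$ of optimal. It uses $\lfloor a\rfloor+1$ synchronized rounds, with a constant number of subproblems per worker, and $o(N)$ further queries. For non-integer $a$, this number of exchanges is asymptotically optimal among all asynchronous methods that solve $N^{o(1)}$ subproblems per exchange, even when $d=1$. For a general accuracy $\epsilon$, the number of subproblems is $O(N+N\ln(1/\epsilon)/\ln N)$ plus a polynomial in $d/\sigma$ and $\ln(1/\epsilon)$. The main tool is an affine-invariant growth inequality for the sublevel sets of the dual function at a random right-hand side.
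\end{abstract}

\section{Introduction}
This paper asks how often a distributed algorithm has to consult each block of the following convex optimization problem:
\begin{equation}\label{eq:P}
\begin{aligned}
\underset{\vx_1,\dots,\vx_N}{\text{minimize}}\quad &\frac1N\sum_{i=1}^N f_i(\vx_i)\\
\text{subject to}\quad &\vx_i\in\mathcal X_i,\quad i=1,\dots,N,\\
&\frac1N\sum_{i=1}^N A_i\vx_i=\vb_E,\qquad \frac1N\sum_{i=1}^N \mathbf g_i(\vx_i)\le \vb_I .
\end{aligned}
\end{equation}
Here $N\ge2$, each $\mathcal X_i\subset\R^{n_i}$ is nonempty, compact and convex, and $A_i\in\R^{m\times n_i}$. The cost $f_i$ and the $M$ components of $\mathbf g_i$ are continuous and convex on $\mathcal X_i$. There are $d=m+M\ge1$ coupling constraints, and we call $\vb=(\vb_E,\vb_I)\in\R^d$ the \emph{budget}. Each block belongs to a worker processor, and a main processor coordinates the workers. We are interested in the regime $N\gg d$, which arises when a large population of agents shares a few resources.

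Chen and Liu \cite{chenliu} extended the predictor corrector proximal multiplier method of \cite{chenteboulle} to this class of problems. Every iteration of their method waits for all $N$ workers, and their step size shrinks as $N$ grows. To reduce the waiting, they also proposed an asynchronous version for strongly convex blocks with linear coupling. Their work leads to a basic question: how much synchronization does problem \eqref{eq:P} require, and does the requirement grow with $N$?

For general blocks, the standard guarantees require many passes over the workers at high accuracy. A cutting plane method on the dual makes of order $d\ln(d/\epsilon)$ passes \cite{lsw}. Stochastic methods have cheaper iterations, but their complexity is polynomial in $1/\epsilon$ \cite{dubois,woodworth}. Sampling methods for low-dimensional linear programs and related problems use a number of passes proportional to $d$ \cite{assadi,clarkson}. Online linear programming algorithms make one pass, but their guarantees stop near relative accuracy $1/N$, even under distributional assumptions on the blocks \cite{agrawal,liye}. The closest result to ours is due to Hannah, Liu, O'Connor and Yin \cite{hannah}. They show that variance reduction \cite{svrg} minimizes a smooth, strongly convex finite sum with condition number $\chi\ll N$ in $O(1+\ln(1/\epsilon)/\ln(N/\chi))$ passes, and they prove a matching lower bound for a restricted class of iterations. The dual of \eqref{eq:P} is in general neither smooth nor strongly convex.

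We show that a small random perturbation of the $d$ budgets, in the spirit of smoothed analysis \cite{spielman}, can replace both properties. The blocks are not perturbed and are only assumed to be bounded. They may, for example, be identical or degenerate linear programs. Let $\sigma$ be the size of the perturbation. Under Assumptions~\ref{as:bounded} and~\ref{as:budget}, we obtain the following results.
\begin{enumerate}[label=(\roman*)]
\item Fix $a>0$, and let $d/\sigma$ be at most a small power of $N$. Then $\lfloor a\rfloor+1$ synchronized rounds and $o(N)$ additional queries give, with high probability, an exactly feasible $N^{-a}$-optimal solution. The number of subproblems per worker in each round depends only on $a$.
\item For any accuracy $\epsilon$ and a fixed success probability, it suffices to solve
\[
O\Big(N+N\,\frac{\ln(1/\epsilon)}{\ln N}\Big)+\operatorname{poly}\big(d/\sigma,\ln(1/\epsilon)\big)
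\]
subproblems. The leading term involves neither $d$ nor a condition number, and the number of passes it represents decreases as $N$ grows.
\item The count in (i) is asymptotically exact for non-integer $a$. The leading term in (ii) is optimal up to a constant factor for large $N$ and small $\epsilon\ge e^{-N}$. These lower bounds hold for all randomized asynchronous methods that access the blocks through subproblems (Definition~\ref{def:method}), with $N^{o(1)}$ subproblems per exchange in case (i).
\end{enumerate}
The algorithm solves the instance with the realized budget, so $\epsilon$ may be much smaller than $\sigma$.

Section~\ref{sec:upper} presents the algorithm, the growth inequality on which it rests, and its complexity. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} discusses limitations and open questions. The longer proofs are in the appendices.

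\section{Extending Dual Decomposition to a Scheme with Few Synchronized Rounds}\label{sec:upper}
\subsection{Dual Decomposition}
We begin with the assumptions and the dual problem. Throughout, $\norm{\cdot}$ is the Euclidean norm, $\Ball$ is its closed unit ball, and $\ve_1,\dots,\ve_d$ is the standard basis of $\R^d$.

\begin{assumption}[Bounded Blocks]\label{as:bounded}
For all $i$ and all $\vx_i\in\mathcal X_i$, we have $|f_i(\vx_i)|\le1$, $\norm{A_i\vx_i}_\infty\le1$ and $\norm{\mathbf g_i(\vx_i)}_\infty\le1$.
\end{assumption}
\begin{assumption}[Random Budget]\label{as:budget}
The blocks are fixed, and $\vb$ is uniformly distributed on a cube $\bar\vb+[-\sigma,\sigma]^d$. The cube $\bar\vb+[-2\sigma,2\sigma]^d$ lies in $[-1,1]^d$, and problem \eqref{eq:P} is feasible for every budget in it.
\end{assumption}
The first assumption fixes the units in which $\sigma$ and $\epsilon$ are measured. The feasibility requirement in the second is a quantitative Slater condition.

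To treat both kinds of constraints together, we introduce slack variables. Define the compact convex sets
\[
\mathcal Z_i=\big\{(\vx_i,\vs_i)\ :\ \vx_i\in\mathcal X_i,\ \ \vs_i=(A_i\vx_i,\vz_i),\ \ \mathbf g_i(\vx_i)\le\vz_i\le\mathbf 1\big\}.
\]
For $\vb\in[-1,1]^d$, problem \eqref{eq:P} is equivalent to minimizing the same objective over $\prod_i\mathcal Z_i$ subject to $\frac1N\sum_i\vs_i=\vb$. Let $v(\vb)$ be the optimal value of the latter problem. The function $v$ is closed and convex, its domain $\mathcal K\subset[-1,1]^d$ is compact, and $|v|\le1$ on $\mathcal K$.

Given a \emph{price} $\vy\in\R^d$, worker $i$ solves the subproblem
\begin{equation}\label{eq:sub}
\phi_i(\vy)=\max_{(\vx_i,\vs_i)\in\mathcal Z_i}\ \vy^T\vs_i-f_i(\vx_i)
\end{equation}
and replies with a maximizer $(\vx_i(\vy),\vs_i(\vy))$. Ties are broken by any fixed measurable rule. This is the usual Lagrangian subproblem. Indeed, if $\vy=-(\bm\lambda,\bm\mu)$, the worker minimizes $f_i(\vx_i)+\bm\lambda^TA_i\vx_i+[\bm\mu]_+^T\mathbf g_i(\vx_i)$ over $\mathcal X_i$. It then puts the $j$-th slack at its lower bound if $\mu_j\ge0$, and at $1$ otherwise.

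We have $\vs_i(\vy)\in\partial\phi_i(\vy)$, and $\phi=\frac1N\sum_i\phi_i$ is the convex conjugate of $v$. Define
\begin{equation}
\begin{aligned}
\Gamma(\vy,\vu)&=\phi(\vy)+v(\vu)-\vy^T\vu\ \ge 0, & F(\vy)&=\Gamma(\vy,\vb),\\
S_h&=\{\vy:F(\vy)\le h\}, & \vG(\vy)&=\frac1N\sum_{i=1}^N\vs_i(\vy)-\vb\ \in\partial F(\vy).
\end{aligned}
\end{equation}
Thus $F$ is the dual optimality gap, and it is $2\sqrt d$-Lipschitz. Since $\vb+\sigma\operatorname{sign}(\vy)\in\mathcal K$,
\begin{equation}\label{eq:coercive}
F(\vy)\ge\sigma\norm{\vy}-2 .
\end{equation}
Hence $F$ attains its minimum, which is $0$. We fix a minimizer $\vy^*$. By convexity,
\begin{equation}\label{eq:cone}
\vy-\vy^*\in\max\{1,F(\vy)/h\}\,(S_h-\vy^*)\qquad\text{for all }\vy\in\R^d,\ h>0.
\end{equation}

Dual decomposition evaluates $\vG$ at every iteration, and so involves every worker each time. We distinguish two ways of contacting the workers. In a \emph{synchronized round}, every worker receives a short list of prices and returns all of its replies at once. In a \emph{single query}, one chosen worker replies to one price.

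\subsection{Sampled Dual Decomposition Algorithm for N-block Convex Optimization Problems}
The inputs are an accuracy $\epsilon\in(0,1)$, a failure probability $\delta\in(0,1)$, a number of rounds $r\ge1$ and a number of probes $J\ge1$. The other parameters, whose constants we have not optimized, are
\begin{equation}\label{eq:param}
\begin{gathered}
\kappa=\frac{2\cdot10^6d^3r}{\sigma\delta},\qquad \alpha=72d^{5/2},\qquad R=\Big(\frac{5rN}{\delta}\Big)^{1/J},\qquad t_1=11dR\alpha,\qquad \Omega=3J\kappa t_1^2,\\
\theta=\frac{\epsilon^{1/r}}{10\Omega},\qquad h_k=\theta^k,\qquad q=\frac{\delta^2}{10d},\qquad \zeta=\frac{q}{16\sqrt d},\qquad K=\Big\lceil\frac{8\Omega^2}{\zeta}\Big\rceil,\\
T=\Big\lceil 2d\Big(r+20d^2\ln\frac{6\sqrt d}{\sigma h_r}\Big)\Big\rceil+(2d+1)K,\qquad n=\Big\lceil\frac{5T\kappa\alpha^2\Omega^2}{\delta\zeta^2\theta}\Big\rceil .
\end{gathered}
\end{equation}
Note that $\alpha^2\kappa\theta\le1/30$ and $\zeta\le 1/8$.

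At stage $k$, the main processor holds an ellipsoid $\mathcal E_k=\vc_k+E_k\Ball$ that approximates $S_{h_k}$. We write $\mathcal B_k=\vc_k+4E_k\Ball$. For each worker it also holds a reference vector $\vs_i^k$ and a weight $w_i^k>0$, which measures how much the reply can vary on $\mathcal B_k$. Let $W_k=\frac1N\sum_iw_i^k$. Stage $0$ needs no communication:
\begin{equation}\label{eq:init}
\vc_0=\mathbf 0,\qquad E_0=\frac3\sigma I,\qquad \vs_i^0=\mathbf 0,\qquad w_i^0=\frac{3\sqrt d}{\sigma}.
\end{equation}
Whenever $\vG(\vy)$ is needed, the main processor draws $n$ fresh independent indices $i_1,\dots,i_n$, each equal to $i$ with probability $w_i^k/(NW_k)$. With $n$ single queries it forms the estimate
\begin{equation}\label{eq:est}
\hG_k(\vy)=\frac1N\sum_{i=1}^N\vs_i^k-\vb+\frac1n\sum_{l=1}^n\frac{W_k}{w_{i_l}^k}\big(\vs_{i_l}(\vy)-\vs_{i_l}^k\big).
\end{equation}
The algorithm has four kinds of steps.

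\medskip\noindent\textbf{(localization)} This step turns $\mathcal E_k$ into $\mathcal E_{k+1}$. Start from $(\vc,E)=(\vc_k,E_k)$ and examine the $2d$ points $\vy=\vc\pm E\ve_j/(4d)$, looking for a cut $\bm\gamma\neq\mathbf 0$:
\begin{itemize}[nosep]
\item if $\vy\notin\mathcal E_k$, take $\bm\gamma$ with $\bm\gamma^T(\vy'-\vy)\le0$ for all $\vy'\in\mathcal E_k$;
\item otherwise compute $\hG_k(\vy)$, and take it as $\bm\gamma$ if $\norm{E^T\hG_k(\vy)}\ge8dh_{k+1}$.
\end{itemize}
If a cut is found, replace $\vc+E\Ball$ by the ellipsoid of least volume that contains
\begin{equation}\label{eq:cut}
\big\{\vy'\in\vc+E\Ball\ :\ \bm\gamma^T(\vy'-\vc)\le\norm{E^T\bm\gamma}/(2d)\big\},
\end{equation}
and repeat. If none of the $2d$ points gives a cut, set $(\vc_{k+1},E_{k+1})=(\vc,E)$.

\medskip\noindent\textbf{(probing)} This is synchronized round $k$, for $1\le k\le r$. Draw $\vp_1,\dots,\vp_J$ independently and uniformly from $[-5\sqrt dR,5\sqrt dR]^d$. Broadcast the prices $\vc_k$ and $\vc_k\pm E_k\vp_l$, and set
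\begin{equation}\label{eq:weights}
\vs_i^k=\vs_i(\vc_k),\qquad w_i^k=h_k+\max_{1\le l\le J}\big(\vs_i(\vc_k+E_k\vp_l)-\vs_i(\vc_k-E_k\vp_l)\big)^TE_k\vp_l .
\end{equation}

\medskip\noindent\textbf{(price lists)} This step precedes the last round. Put $\vo_0=\mathbf 0$ and $\vo_{\pm j}=\pm\frac{h_r}4\ve_j$ for $j=1,\dots,d$. For each $j\in\{0,\pm1,\dots,\pm d\}$, start from $\vy^0=\vc_r$ and iterate
\begin{equation}\label{eq:list}
\vy^{l+1}=\vy^l-\frac1{2\Omega^2h_r}E_r\big(E_r^T\hG_{r-1}(\vy^l)-\vo_j\big),\qquad l=0,\dots,K-1.
\end{equation}
Let $\nu_j$ be the uniform distribution on the list $\vy^0,\dots,\vy^{K-1}$.

\medskip\noindent\textbf{(primal recovery)} Give worker $i$ a total of $k_i=\lceil nw_i^r/(NW_r)\rceil\ge1$ independent \emph{tickets}. Every ticket carries a base price drawn from $\nu_0$. With probability $q$, independently of that price, the ticket is \emph{flexible} and also carries one price drawn from each $\nu_j$, $j\ne0$. The base price of each worker's first ticket is drawn in advance and sent in round $r$. All other ticket prices are sent as single queries.

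For each $j\neq0$ we form a plan. A flexible ticket contributes the reply to its price from $\nu_j$, and any other ticket contributes the reply to its base price. Let $(\hat\vx_i^j,\hat\vs_i^j)\in\mathcal Z_i$ be the average of the $k_i$ contributions of worker $i$. The output is a convex combination of the $2d$ plans that satisfies $\frac1N\sum_i\vs_i=\vb$.

\begin{algorithm}[ht]
\caption{Sampled Dual Decomposition}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization} set the parameters \eqref{eq:param} and the data \eqref{eq:init}.
\For{$k=1,\dots,r$}
\State (Localization) \textbf{compute} $\mathcal E_k$ from $\mathcal E_{k-1}$, using the estimates $\hG_{k-1}$;
\If{$k=r$} (Price lists) \textbf{compute} $\nu_0,\nu_{\pm1},\dots,\nu_{\pm d}$ by \eqref{eq:list};
\EndIf
\State (Probing) \textbf{run} synchronized round $k$ and set the weights \eqref{eq:weights};
\EndFor
\State (Primal recovery) \textbf{return} a feasible convex combination of the $2d$ plans.
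\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} stops and reports failure if it would exceed $T$ cuts or $\delta N+3nT$ single queries, or if no feasible combination exists.

Several ingredients are classical. The estimate \eqref{eq:est} combines the control variate of \cite{svrg} with importance sampling. Weights that change with the scale of the objective are used in \cite{jlls}, for structured sums with prescribed growth. Localization is the shallow-cut ellipsoid method \cite{gls}, and the price lists use primal averaging as in \cite{nedic}. The new point is that a constant number of probes, independent of $d$, produces useful weights for arbitrary convex blocks.

\subsection{Convergence Analysis}\label{sec:analysis}
A worker whose reply changes only in a small corner of $\mathcal B_k$ is missed by probes inside $\mathcal B_k$. The probes must therefore lie far outside it. But if $F$ grew too quickly out there, the weights would be too large to be useful. We show that this is unlikely at a random budget. We need two standard facts on log-concave densities (see \cite{fradelizi,lovasz}), which we prove for completeness.

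\begin{lemma}[Sublevel Sets of a Log-concave Density]\label{lem:gibbs}
Let $\psi:\R^d\to[0,\infty]$ be closed and convex, attain the value $0$, and satisfy $0<\int e^{-\psi}<\infty$. Let $X$ have density proportional to $e^{-\psi}$, and let $\bar\vx=\Ex X$. Then $\psi(\bar\vx)\le d$. Moreover, if $\psi(\vx)\le d$, then
\[
|\vz^T(\vx-\bar\vx)|\le6d\,\big(\Ex|\vz^T(X-\bar\vx)|^2\big)^{1/2}\qquad\text{for all }\vz\in\R^d.
\]
\end{lemma}
\begin{proof}
Let $\psi(\vx_0)=0$ and $0<t<1$. A change of variables and convexity give
\[
\int e^{-\psi}=(1-t)^d\int e^{-\psi((1-t)\vx'+t\vx_0)}\,d\vx'\ge(1-t)^d\int e^{-(1-t)\psi}.
\]
By Jensen's inequality, $e^{t\Ex\psi(X)}\le(1-t)^{-d}$. Letting $t\to0$ yields $\psi(\bar\vx)\le\Ex\psi(X)\le d$.

Now take $t=1/(d+1)$ and $X'=(1-t)X+t\vx$. Since $\psi((1-t)\vx'+t\vx)\le\psi(\vx')+1$ and $(1-t)^{-d}\le e$, the density of $X'$ is at most $e^2$ times that of $X$. Hence
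\[
t\,|\vz^T(\vx-\bar\vx)|=|\Ex\,\vz^T(X'-\bar\vx)|\le e\,\big(\Ex|\vz^T(X-\bar\vx)|^2\big)^{1/2},
\]
and $e(d+1)\le6d$.
\end{proof}

\begin{theorem}[Affine-invariant Growth at a Random Budget]\label{thm:growth}
Let Assumptions~\ref{as:bounded} and~\ref{as:budget} hold, and fix any $h>0$, $t\ge1$ and $\kappa\ge2$. With probability at least $1-2\cdot10^5d^3/(\sigma\kappa)$ over $\vb$,
\begin{equation}\label{eq:growth}
S_h+t\,(S_h-S_h)\ \subset\ S_{\kappa t^2h}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

In words, $F$ grows at most quadratically when distance is measured by its own sublevel set, however small or elongated that set is. Alexandrov's theorem gives Euclidean second-order information at almost every budget, but it does not compare sublevel sets with each other in this way. The proof composes the mean maps of two Gibbs distributions, one on prices and one on budgets. The result is a bounded vector field with nonnegative divergence. Averaging over a tilt, and using the bounded range of such a mean map, is an idea of Klartag \cite{klartag}. Random tilts have also been used to find stationary points in stochastic convex optimization \cite{areces}.

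We return to the parameters \eqref{eq:param} and put $t_2=(\kappa\theta)^{-1/2}\ge1$. Call $\vb$ \emph{regular} if \eqref{eq:growth} holds for all $h\in\{h_1,\dots,h_r\}$ and $t\in\{t_1,t_2\}$. The algorithm maintains two properties:
\begin{itemize}
\item[$(\mathrm E_k)$] $S_{h_k}\subset\mathcal E_k$ and, if $k\ge1$, $E_k\Ball\subset\alpha(S_{h_k}-S_{h_k})$.
\item[$(\mathrm W_k)$] $W_k\le\Omega h_k$, and $\norm{E_k^T(\vs_i(\vy)-\vs_i^k)}\le w_i^k$ for all $i$ and all $\vy\in\mathcal B_k$.
\end{itemize}
We call an estimate $\hG_k(\vy)$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
\big|(\hG_k(\vy)-\vG(\vy))^T\vz\big|\le\frac{\zeta h_{k+1}}\alpha\qquad\text{for all }\vz\in S_{h_{k+1}}-S_{h_{k+1}}.
\end{equation}

\begin{proposition}\label{prop:steps}
Let $\vb$ be regular. The following statements hold, with probabilities conditional on the past of the algorithm.
\begin{enumerate}[label=(\roman*)]
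\item If $1\le k\le r$ and $(\mathrm E_k)$ holds, then round $k$ yields $(\mathrm W_k)$ with probability at least $1-\delta/(5r)$.
\item If $k<r$, $(\mathrm E_k)$ and $(\mathrm W_k)$ hold, and $\vy\in\mathcal B_k$, then $\hG_k(\vy)$ is accurate with probability at least $1-\delta/(5T)$.
\item Let $k<r$ and let $(\mathrm E_k)$ hold. As long as the estimates are accurate, every ellipsoid formed by localization contains $S_{h_{k+1}}$, and the final one satisfies $(\mathrm E_{k+1})$.
\item Let $(\mathrm E_{r-1})$ and $(\mathrm E_r)$ hold. Then $\mathcal B_r\subset\mathcal B_{r-1}$. As long as the estimates are accurate, the iterates \eqref{eq:list} stay in $\mathcal B_r$, and each completed list satisfies $\norm{E_r^T\Ex_{\vy\sim\nu_j}\vG(\vy)-\vo_j}\le2\zeta h_r$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

These estimates give the main result, a trade-off between synchronized rounds and single queries.

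\begin{theorem}[Rounds versus Single Queries]\label{thm:main}
Let Assumptions~\ref{as:bounded} and~\ref{as:budget} hold. Algorithm~\ref{alg} uses at most $r$ synchronized rounds, with at most $2J+2$ prices per worker in each, and at most
\begin{equation}\label{eq:count}
\delta N+C\Big(\frac{drJ}{\sigma\delta}\Big)^{C}N^{14/J}\,\epsilon^{-1/r}\,\ln^2\frac2\epsilon
\end{equation}
single queries, where $C$ is an absolute constant. With probability at least $1-\delta$ over the budget and the random choices of the algorithm, the output is feasible for \eqref{eq:P} and has objective value at most $v(\vb)+\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[Number of Passes]\label{cor:upper}
Let Assumptions~\ref{as:bounded} and~\ref{as:budget} hold.
\begin{enumerate}[label=(\roman*)]
\item For every $a>0$ there are $c>0$ and $J$, depending only on $a$, with the following property. If $d/\sigma\le N^c$, then a feasible $N^{-a}$-optimal point is found with probability at least $1-N^{-c}$, using $\lfloor a\rfloor+1$ synchronized rounds of at most $2J+2$ prices per worker and $O_a(N^{1-c})$ single queries.
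\item For all $\epsilon,\delta\in(0,1)$, a feasible $\epsilon$-optimal point is found with probability at least $1-\delta$ by solving
\[
O\Big(N+N\frac{\ln(1/\epsilon)}{\ln N}\Big)+\operatorname{poly}\Big(\frac d{\sigma\delta},\ln\frac1\epsilon\Big)
\]
subproblems \eqref{eq:sub}. The implied constant and the polynomial are absolute.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $r=\lfloor a\rfloor+1$, choose $J$ with $14/J+a/r<1$, and put $\delta=N^{-c}$. The second term of \eqref{eq:count} is $O_a(N^{2Cc+14/J+a/r}\ln^2N)$, which is $O_a(N^{1-c})$ for small $c$.

For (ii), take $J=56$ and $r=\lceil2\ln(1/\epsilon)/\ln N\rceil$. The rounds cost at most $114rN$ subproblems. The second term of \eqref{eq:count} is at most $PN^{3/4}\le N+P^4$, where $P$ is a polynomial in $d/(\sigma\delta)$ and $\ln(1/\epsilon)$.
\end{proof}

\section{A Matching Lower Bound for Asynchronous Schemes}\label{sec:lower}
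One might hope to do better by giving up rounds and reacting to each reply as it arrives, or by adding proximal terms to the subproblems. We show that neither helps, already for the following special case of \eqref{eq:P}:
\begin{equation}\label{eq:P1}
\underset{x_1,\dots,x_N\in[-1,1]}{\text{minimize}}\quad\frac1N\sum_{i=1}^Nf_i(x_i)\qquad\text{subject to}\quad\frac1N\sum_{i=1}^Nx_i=b.
\end{equation}
Here $b$ is uniform on $[-\frac12,\frac12]$. Each $f_i$ is $\frac23$-strongly convex, has a $2$-Lipschitz derivative, and satisfies $f_i(0)=f_i'(0)=0$. Thus Assumptions~\ref{as:bounded} and~\ref{as:budget} hold with $d=1$ and $\sigma=\frac12$.

\subsection{Asynchronous Decomposition Methods}
\begin{definition}[Decomposition Method]\label{def:method}
In a \emph{subproblem}, the main processor chooses a closed convex function $p$ whose domain meets $[-1,1]$. Worker $i$ returns the minimizer $x$ of $f_i+p$ over $[-1,1]$, together with $f_i(x)$ and $f_i'(x)$. An \emph{exchange of size $Q$} consists of at most $Q$ subproblems solved by one worker. A \emph{decomposition method} is a randomized procedure that knows $b$, learns about the $f_i$ only through a sequence of exchanges, and outputs a point $\hat\vx\in[-1,1]^N$. Each of its choices may depend on all earlier replies. Its \emph{error} is
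\[
\max\Big\{\frac1N\sum_{i=1}^Nf_i(\hat x_i)-v(b),\ \Big|\frac1N\sum_{i=1}^N\hat x_i-b\Big|\Big\}.
\]
\end{definition}
The definition covers price queries, proximal steps and quantity assignments, in any order. In particular, it covers the alternating direction method of multipliers, both algorithms of \cite{chenliu}, and Algorithm~\ref{alg}. A synchronized round counts as $N$ exchanges, and a single query as one. The output is not required to be exactly feasible.

\subsection{Complexity Analysis}\label{sec:loweranalysis}
\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\ell,Q\ge1$ be integers, $0<\eta\le\frac14$ and $N\ge C/\eta$. For every decomposition method that makes at most $(1-3\eta)\ell N$ exchanges of size $Q$, there are costs $f_1,\dots,f_N$ in \eqref{eq:P1} for which the error exceeds
\begin{equation}\label{eq:lower}
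N^{1-\ell}\Big(\frac{\eta}{C\ell Q}\Big)^{8\ell}
\end{equation}
with probability at least $2/3$ over $b$ and the random choices of the method.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Optimality]\label{cor:lower}
Consider a decomposition method whose error is at most $\epsilon$ with probability at least $1/2$, for every choice of costs in \eqref{eq:P1}.
\begin{enumerate}[label=(\roman*)]
\item If $\epsilon=N^{-a}$ for a fixed $a>0$ and the exchanges have size $N^{o(1)}$, the method needs $(\lceil a\rceil-o(1))N$ exchanges as $N\to\infty$.
\item There are absolute constants $N_0$ and $\epsilon_0>0$ such that, for $N\ge N_0$ and $e^{-N}\le\epsilon\le\epsilon_0$, the method needs at least a constant times $N+N\ln(1/\epsilon)/\ln N$ subproblems.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\ell=\lceil a\rceil$ and $\eta=1/\ln N$. Then \eqref{eq:lower} equals $N^{1-\ell-o(1)}$, which exceeds $N^{-a}$ for large $N$.

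For (ii), take $Q=1$ and $\eta=\frac14$. For $\ell=1$, \eqref{eq:lower} is a constant $\epsilon_0$. For $\ell\le N$ it is at least $N^{-C'\ell}$, with an absolute constant $C'\ge2$. Take $\ell=\max\{1,\lfloor\ln(1/\epsilon)/(C'\ln N)\rfloor\}$.
\end{proof}

For non-integer $a$ we have $\lfloor a\rfloor+1=\lceil a\rceil$. In the setting of Corollaries~\ref{cor:upper}(i) and~\ref{cor:lower}(i), the optimal number of exchanges for accuracy $N^{-a}$ is therefore $(\lceil a\rceil+o(1))N$. Each pass over the workers improves the accuracy by a factor of about $N$.

\section{Conclusion and Future Works}\label{sec:conclusion}
We determined the number of passes needed to solve a convex problem with many bounded blocks, few coupling constraints and a random budget. In the regimes described above, this number is governed by $\ln(1/\epsilon)/\ln N$ alone. Nonsmooth blocks with nonlinear coupling need asymptotically no more exchanges than smooth, strongly convex scalar blocks with one linear constraint.

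The results have several limitations. The guarantee holds for most budgets and not for each one, and \eqref{eq:growth} can fail at an individual budget. The polynomial overhead in \eqref{eq:count} has high degree, so Algorithm~\ref{alg} establishes a complexity bound and is not yet a practical method. We have not run numerical experiments. We assume exact subproblem solutions and exact arithmetic. Finally, we count exchanges and not elapsed time, and a sampled worker may itself be slow. It would be useful to find the smallest $N$, in terms of $d/\sigma$, at which the same behavior appears, and to let the sampling weights take the speeds of the workers into account.

\appendix
\section{Proofs in Section~\ref{sec:analysis}}
\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}
Put $H=\kappa t^2h\ge2h$. For $\vb$ in the interior of $\mathcal K$, let $Y_{\vb}$ be a random price with density proportional to $\exp(-d\,\Gamma(\cdot,\vb)/h)$. For $\vy\in\R^d$, let $U_{\vy}$ be a random point of $\mathcal K$ with density proportional to $\exp(-d\,\Gamma(\vy,\cdot)/H)$. The first density is integrable because $\Gamma(\cdot,\vb)$ grows at least linearly, as in \eqref{eq:coercive}. The second is well defined because $\mathcal K$ is compact with nonempty interior and $v$ is bounded on it.

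Both are exponential families, so their means are smooth functions of the parameters, with Jacobians
\[
\nabla_{\vb}\,\Ex Y_{\vb}=\frac dh\operatorname{Cov}(Y_{\vb}),\qquad \nabla_{\vy}\,\Ex U_{\vy}=\frac dH\operatorname{Cov}(U_{\vy}).
\]
Given $\vb$, write $Y=Y_{\vb}$ and $\bar\vy=\Ex Y$. Let $U=U_{\bar\vy}$ be independent of $Y$, and write $\bar\vu=\Ex U$. Consider the vector field $V(\vb)=\bar\vu$. By the chain rule,
\begin{equation}\label{eq:div}
\operatorname{div}V(\vb)=\frac{d^2}{hH}\operatorname{tr}\big(\operatorname{Cov}(U)\operatorname{Cov}(Y)\big)=\frac{d^2}{hH}\,\Ex\big|(Y-\bar\vy)^T(U-\bar\vu)\big|^2\ \ge0 .
\end{equation}
The field takes values in $\mathcal K\subset[-1,1]^d$. Integrating $\partial V_j/\partial b_j$ along the $j$-th coordinate shows that its average over the cube $\bar\vb+[-\sigma,\sigma]^d$ is at most $1/\sigma$. So the average of $\operatorname{div}V$ is at most $d/\sigma$. By Markov's inequality,
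\[
\operatorname{div}V(\vb)\le\frac{\kappa}{432^2d^2}
\]
except with probability at most $432^2d^3/(\sigma\kappa)\le2\cdot10^5d^3/(\sigma\kappa)$. Fix a budget with this property. Since $\kappa h=H/t^2$, identity \eqref{eq:div} gives
\[
\big(\Ex|(Y-\bar\vy)^T(U-\bar\vu)|^2\big)^{1/2}\le\frac{H}{432d^2t}.
\]

Let $\mathcal C=\{\vu:\Gamma(\bar\vy,\vu)\le H\}$. Both $\Gamma(\cdot,\vb)$ and $\Gamma(\bar\vy,\cdot)$ attain the value $0$, so Lemma~\ref{lem:gibbs} applies to $Y$ and to $U$. Using it first for $U$, and then for $Y$ at each value of $U$, we obtain
\[
|(\vy-\bar\vy)^T(\vu-\bar\vu)|\le36d^2\cdot\frac H{432d^2t}=\frac H{12t}\qquad\text{for all }\vy\in S_h,\ \vu\in\mathcal C.
\]
The lemma also gives $\Gamma(\bar\vy,\vb)\le h$, so $\vb\in\mathcal C$. Hence $|(\vy-\bar\vy)^T(\vu-\vb)|\le H/(6t)$ for all such $\vy$ and $\vu$.

Every point of $S_h+t(S_h-S_h)$ can be written as $\bar\vy+\vz$, where
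\[
\vz=(\vy_0-\bar\vy)+t(\vy_1-\bar\vy)-t(\vy_2-\bar\vy),\qquad \vy_0,\vy_1,\vy_2\in S_h .
\]
For $\vu\in\mathcal C$ we then have $\vz^T(\vu-\vb)\le(1+2t)H/(6t)\le H/2$. Since $\phi$ is the conjugate of $v$,
\[
F(\bar\vy+\vz)=\max_{\vu\in\mathcal K}\Psi(\vu),\qquad\text{where}\quad \Psi(\vu)=\vz^T(\vu-\vb)-\Gamma(\bar\vy,\vu)+\Gamma(\bar\vy,\vb).
\]
The function $\Psi$ is concave, $\Psi(\vb)=0$, and $\Psi\le H/2+h\le H$ on $\mathcal C$. Now let $\vu\in\mathcal K\setminus\mathcal C$. A closed convex function is continuous on every segment in its domain, so some $\vu'$ strictly between $\vb$ and $\vu$ has $\Gamma(\bar\vy,\vu')=H$. Then $\Psi(\vu')\le H/2-H+h\le0$, and concavity gives $\Psi(\vu)\le0$. Therefore $F(\bar\vy+\vz)\le H$, which is \eqref{eq:growth}. \qed

\subsection{Proof of Proposition~\ref{prop:steps}}\label{app:steps}
We first record two consequences of regularity.

Suppose that $k\ge1$ and $(\mathrm E_k)$ holds. Since $\vy^*\in\mathcal E_k$,
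\[
\vc_k+10dR\,E_k\Ball\ \subset\ \vy^*+11dR\,E_k\Ball\ \subset\ S_{h_k}+t_1(S_{h_k}-S_{h_k}).
\]
By \eqref{eq:growth} with $t=t_1$,
\begin{equation}\label{eq:far}
F\le\kappa t_1^2h_k=\frac{\Omega h_k}{3J}\qquad\text{on }\vc_k+10dR\,E_k\Ball .
\end{equation}

Suppose next that $0\le k<r$ and $(\mathrm E_k)$ holds, and let $\vz\in S_{h_{k+1}}-S_{h_{k+1}}$. By \eqref{eq:growth} with $h=h_{k+1}$ and $t=t_2$, both points $\vy^*\pm t_2\vz$ lie in $S_{h_k}\subset\mathcal E_k$. Hence
\begin{equation}\label{eq:shrink}
S_{h_{k+1}}-S_{h_{k+1}}\ \subset\ \sqrt{\kappa\theta}\,E_k\Ball .
\end{equation}

By the \emph{coordinates of $\mathcal E_k$} we mean that a price $\vy$ is replaced by $E_k^{-1}(\vy-\vc_k)$ and a subgradient $\vs$ by $E_k^T\vs$. In these coordinates $\mathcal E_k=\Ball$ and $\mathcal B_k=4\Ball$.

\medskip\noindent\emph{Part (i).} Use the coordinates of $\mathcal E_k$, and fix $i$. The function
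\[
\Delta_i(\vy)=\phi_i(\vy)-\phi_i(\mathbf 0)-\vs_i(\mathbf 0)^T\vy
\]
is convex and nonnegative. For $\vy\in4\Ball$, the vector $\vz=\vs_i(\vy)-\vs_i(\mathbf 0)$ is a subgradient of $\Delta_i$ at $\vy$. So $\Delta_i(\pm\vp)\ge\pm\vz^T\vp-4\norm{\vz}$ for every $\vp$. Convexity also gives $\pm\vs_i(\pm\vp)^T\vp\ge\phi_i(\pm\vp)-\phi_i(\mathbf 0)$. Therefore
\begin{equation}\label{eq:probe}
\big(\vs_i(\vp)-\vs_i(-\vp)\big)^T\vp\ \ge\ \Delta_i(\vp)+\Delta_i(-\vp)\ \ge\ \max\{0,\ |\vz^T\vp|-4\norm{\vz}\}.
\end{equation}
This inequality extends to all $\vz$ in the closure of the bounded set $\{\vs_i(\vy)-\vs_i(\mathbf 0):\vy\in4\Ball\}$. Choose such a $\vz$ of largest norm. It does not depend on the probes, and we may assume it is nonzero.

Some coordinate of $\vz$ has absolute value at least $\norm{\vz}/\sqrt d$. Conditioning on the other coordinates of $\vp_l$ shows that
\[
\Pr\big(|\vz^T\vp_l|<5\norm{\vz}\big)\le\frac{10\sqrt d}{10\sqrt dR}=\frac1R .
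\]
By \eqref{eq:probe}, $w_i^k\ge\norm{\vz}$ except with probability $R^{-J}$. A union bound over the workers gives failure probability at most $NR^{-J}=\delta/(5r)$.

It remains to bound $W_k$. The terms inside the maximum in \eqref{eq:weights} are nonnegative, so the maximum is at most their sum. Also $\vG(\vp)^T\vp\le F(2\vp)-F(\vp)\le F(2\vp)$ and $\norm{2\vp_l}\le10dR$. With \eqref{eq:far},
\[
W_k\le h_k+\sum_{l=1}^J\big(\vG(\vp_l)-\vG(-\vp_l)\big)^T\vp_l\le h_k+\sum_{l=1}^J\big(F(2\vp_l)+F(-2\vp_l)\big)\le h_k+\frac23\Omega h_k\le\Omega h_k .
\]

\medskip\noindent\emph{Part (ii).} The estimate \eqref{eq:est} is unbiased. By $(\mathrm W_k)$, each of its $n$ independent summands has norm at most $W_k$ after multiplication by $E_k^T$. Hence
\[
\Ex\norm{E_k^T(\hG_k(\vy)-\vG(\vy))}^2\le\frac{\Omega^2h_k^2}n .
\]
By \eqref{eq:shrink}, the estimate is accurate whenever this norm is at most $\zeta h_{k+1}/(\alpha\sqrt{\kappa\theta})$. Markov's inequality bounds the probability of the contrary by $\kappa\alpha^2\Omega^2/(n\zeta^2\theta)\le\delta/(5T)$.

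\medskip\noindent\emph{Part (iii).} Write $h=h_{k+1}$ and let $\vy'\in S_h$. By \eqref{eq:cone}, $\vy-\vy'\in(2+F(\vy)/h)(S_h-S_h)$ for every $\vy$. An accurate estimate therefore satisfies
\begin{equation}\label{eq:valid}
\hG_k(\vy)^T(\vy'-\vy)\le F(\vy')-F(\vy)+\frac\zeta\alpha\big(2h+F(\vy)\big)\le2h-\frac12F(\vy).
\end{equation}
The initial ellipsoid $\mathcal E_k$ contains $S_h$. Suppose that a cut $\bm\gamma$ is found at $\vy$. For a cut of the first kind, $\bm\gamma^T(\vy'-\vy)\le0$. For a cut of the second kind, \eqref{eq:valid} gives $\bm\gamma^T(\vy'-\vy)\le2h\le\norm{E^T\bm\gamma}/(4d)$. In both cases $\bm\gamma^T(\vy-\vc)\le\norm{E^T\bm\gamma}/(4d)$. So the set \eqref{eq:cut}, and hence the next ellipsoid, contains $S_h$.

When no cut is found, each of the $2d$ points satisfies $\norm{E^T\hG_k(\vy)}<8dh$. Since $\vy$ and $\vy^*$ lie in $\vc+E\Ball$, we get $\hG_k(\vy)^T(\vy-\vy^*)\le16dh$. Inequality \eqref{eq:valid} with $\vy'=\vy^*$ gives $F(\vy)\le36dh$. Subtracting opposite points and using \eqref{eq:cone}, we find $E\ve_j\in72d^2(S_h-S_h)$ for every $j$. The set $S_h-S_h$ is convex and symmetric, and $\Ball\subset\sqrt d\operatorname{conv}\{\pm\ve_j\}$. Thus $E\Ball\subset\alpha(S_h-S_h)$.

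\medskip\noindent\emph{Part (iv).} Write $h=h_r$. By $(\mathrm E_r)$ and \eqref{eq:shrink},
\[
\mathcal B_r\subset\vy^*+5E_r\Ball\subset\vy^*+5\alpha\sqrt{\kappa\theta}\,E_{r-1}\Ball\subset\mathcal B_{r-1}.
\]
Now use the coordinates of $\mathcal E_r$. The iteration becomes $\vy^{l+1}=\vy^l-\vz^l/(2\Omega^2h)$, where $\vz^l=\hG_{r-1}(\vy^l)-\vo_j$ and $\vy^0=\mathbf 0$. By $(\mathrm E_r)$ and \eqref{eq:accurate}, an accurate estimate has error at most $\zeta h$ in norm.

For $\vy\in4\Ball$, the subgradient inequality and \eqref{eq:far} give $\norm{\vG(\vy)}\le\max_{5\Ball}F\le\Omega h/3$. So $\norm{\vz^l}\le\Omega h$ whenever $\vy^l\in4\Ball$, and the step has length at most $1$.

Suppose in addition that $\norm{\vy^l-\vy^*}>2$. Since $S_h-\vy^*\subset2\Ball$, relation \eqref{eq:cone} gives $F(\vy^l)\ge\frac h2\norm{\vy^l-\vy^*}$. Hence
\[
(\vz^l)^T(\vy^l-\vy^*)\ge\Big(\frac12-\frac14-\zeta\Big)h\,\norm{\vy^l-\vy^*}\ge\frac h4,
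\]
and
\[
\norm{\vy^{l+1}-\vy^*}^2\le\norm{\vy^l-\vy^*}^2-\frac1{4\Omega^2}+\frac1{4\Omega^2}=\norm{\vy^l-\vy^*}^2 .
\]
By induction, $\norm{\vy^l-\vy^*}\le3$ and $\vy^l\in4\Ball$ for all $l\le K$. Summing the steps gives
\[
\Big\lVert\frac1K\sum_{l=0}^{K-1}\vz^l\Big\rVert=\frac{2\Omega^2h\,\norm{\vy^K}}K\le\zeta h .
\]
Replacing the estimates by the true values $\vG(\vy^l)$ adds at most $\zeta h$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We exclude five events, each of probability at most $\delta/5$.

\medskip\noindent\emph{The ellipsoids, weights and lists.} By Theorem~\ref{thm:growth}, each of the $2r$ inclusions that define regularity fails with probability at most $\delta/(10r)$. The first excluded event is that $\vb$ is not regular.

Fix a regular $\vb$. Properties $(\mathrm E_0)$ and $(\mathrm W_0)$ follow from \eqref{eq:coercive}, \eqref{eq:init} and $\norm{\vs_i(\vy)}\le\sqrt d$. Follow the algorithm until the first time that a round fails to give $(\mathrm W_k)$ or an estimate is inaccurate. Up to that time Proposition~\ref{prop:steps} applies inductively. In particular, every ellipsoid contains $S_{h_r}$, and hence a ball of radius $h_r/(2\sqrt d)$.

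The least ellipsoid containing the set \eqref{eq:cut} has volume at most $e^{-1/(20d)}$ times that of $\vc+E\Ball$. This is the shallow-cut estimate of \cite[Section~3.3]{gls}, and for $d=1$ the ratio is $3/4$. Each localization starts from the last ellipsoid of the previous one. So the total number of cuts is at most $20d^2\ln(6\sqrt d/(\sigma h_r))$.

Each cut, and each of the $r$ terminations, takes at most $2d$ estimates. The lists take $(2d+1)K$ estimates. Thus at most $T$ estimates are made. By parts (i) and (ii) of the proposition, the first failure occurs in a round with probability at most $\delta/5$, and in an estimate with probability at most $\delta/5$. These are the second and third excluded events.

\medskip\noindent\emph{Feasibility.} Condition on the lists and on the probes of round $r$. This fixes the numbers $k_i$ and leaves the tickets independent. For $j\ne0$, let
\[
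\bm\rho_j=E_r^T\Big(\frac1N\sum_{i=1}^N\hat\vs_i^j-\vb\Big)
\]
be the residual of plan $j$. Each ticket contributes to this plan the reply to a price with distribution $(1-q)\nu_0+q\nu_j$. By Proposition~\ref{prop:steps}(iv), $\norm{\Ex\bm\rho_j-q\vo_j}\le2\zeta h_r$. All these prices lie in $\mathcal B_r$, so $(\mathrm W_r)$ gives
\[
\Ex\norm{\bm\rho_j-\Ex\bm\rho_j}^2\le\frac1{N^2}\sum_{i=1}^N\frac{(w_i^r)^2}{k_i}\le\frac{W_r^2}n\le\frac{\Omega^2h_r^2}n .
\]
Except with probability $2d\Omega^2/(n\zeta^2)\le\delta/5$, which is the fourth excluded event, we have $\norm{\bm\rho_j-q\vo_j}\le3\zeta h_r$ for all $j\ne0$.

For every unit vector $\vz$ there is a $j\neq0$ with $q\,\vz^T\vo_j\ge qh_r/(4\sqrt d)=4\zeta h_r$, and then $\vz^T\bm\rho_j>0$. By the separation theorem, $\mathbf 0$ is a convex combination of the $\bm\rho_j$. Any convex combination $(\hat\vx_i,\hat\vs_i)_i$ of the plans with zero residual lies in $\prod_i\mathcal Z_i$ and satisfies $\frac1N\sum_i\hat\vs_i=\vb$. So the output is feasible for \eqref{eq:P}.

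\medskip\noindent\emph{Objective value.} For $\vy\in\mathcal B_r$, convexity of $\phi_i$ and $(\mathrm W_r)$ give
\begin{align*}
f_i(\vx_i(\vy))-(\vy^*)^T\vs_i(\vy)+\phi_i(\vy^*)&=\phi_i(\vy^*)-\phi_i(\vy)-\vs_i(\vy)^T(\vy^*-\vy)\\
&\le\big(\vs_i(\vy^*)-\vs_i(\vy)\big)^T(\vy^*-\vy)\le10w_i^r .
\end{align*}
Each $(\hat\vx_i,\hat\vs_i)$ is a convex combination of such replies, and $f_i$ is convex. Averaging over $i$ and using feasibility,
\[
\frac1N\sum_{i=1}^Nf_i(\hat\vx_i)\le(\vy^*)^T\vb-\phi(\vy^*)+10W_r\le v(\vb)+10\Omega\theta^r\le v(\vb)+\epsilon .
\]

\medskip\noindent\emph{Number of queries.} A round sends $2J+1$ prices to each worker, and the last round sends one more. There are $\sum_ik_i\le N+n$ tickets, so at most $n$ base prices are sent as single queries. By Markov's inequality, there are at most $5q(N+n)/\delta$ flexible tickets, except with probability $\delta/5$. This is the fifth excluded event. The flexible tickets then cost at most $\delta(N+n)$ single queries. The total is at most
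\[
nT+n+\delta(N+n)\le\delta N+3nT,
\]
so the algorithm does not report failure.

Finally, let $P$ denote a polynomial in $drJ/(\sigma\delta)$ that may change from one occurrence to the next. From \eqref{eq:param},
\[
\Omega\le PN^{2/J},\qquad T\le P\,\Omega^2\ln\frac2\epsilon,\qquad n\le P\,T\,\Omega^3\epsilon^{-1/r}.
\]
Hence $nT\le P\,\Omega^7\epsilon^{-1/r}\ln^2(2/\epsilon)$, which gives \eqref{eq:count}. \qed

\section{Proofs in Section~\ref{sec:loweranalysis}}
\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We draw the costs at random and show that the error exceeds \eqref{eq:lower} with probability at least $2/3$. Averaging then gives a fixed choice of costs with the same property. We may assume that the method makes exactly $\bar\tau=\lfloor(1-3\eta)\ell N\rfloor$ exchanges.

\medskip\noindent\emph{The costs.} Put
\[
\beta=\frac1{500\ell},\qquad B=\big\lceil10^7\ell^4Q\sqrt N\,\eta^{-3/2}\big\rceil,\qquad\omega_j=B^{1-j}.
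\]
The \emph{cells of level $j$} are the closed intervals $[k\omega_j,(k+1)\omega_j]$, $k\in\mathbb Z$. Let $\psi$ be the $1$-periodic function with $|\psi(y)|=\operatorname{dist}(y,\frac12\mathbb Z)$ that is positive on $(0,\frac12)$ and negative on $(\frac12,1)$.

For every worker $i$ and every cell $I$ of level $1,\dots,\ell$, let $\xi_{i,I}$ be uniform on $[-1,1]$. These coefficients are independent of each other and of $b$. For $1\le j\le\ell+1$, define
\[
s_i^j(y)=y+\beta\sum_{l=1}^{j-1}\omega_l\,\xi_{i,I_l(y)}\,\psi(y/\omega_l),
\]
where $I_l(y)$ is a cell of level $l$ that contains $y$. Put $s_i=s_i^{\ell+1}$. These functions are continuous, vanish at $0$, and have slopes in $[\frac12,\frac32]$. Moreover, $|s_i-s_i^j|\le\beta\omega_j/3$.

Let $f_i$ be the conjugate of $y\mapsto\int_0^ys_i$. Then $f_i'=s_i^{-1}$, so $f_i$ has the properties required in \eqref{eq:P1}. Let $y^j$ solve $\frac1N\sum_is_i^j(y)=b$, and put $y^*=y^{\ell+1}$. Then
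\begin{equation}\label{eq:roots}
|y^j|\le\frac12+\frac\beta3,\qquad|y^*-y^j|\le\beta\omega_j .
\end{equation}
The optimal solution of \eqref{eq:P1} is $x_i^*=s_i(y^*)\in(-1,1)$.

\medskip\noindent\emph{Good levels.} Write $I_j=I_j(y^j)$, and call level $j$ \emph{good} if $|\psi(y^j/\omega_j)|\ge4\beta$. The cell $I_j$ and this property depend only on $b$ and on the coefficients of levels below $j$. Given the coefficients, $y^j$ has density at most $\frac32$ and lies in $[-1,1]$. So level $j$ fails to be good with probability at most $48\beta$, and all $\ell$ levels are good with probability at least $9/10$.

If level $j$ is good, then
\begin{equation}\label{eq:good}
|y-y^j|\le2\beta\omega_j\quad\Longrightarrow\quad y\in\operatorname{int}I_j\ \text{ and }\ |\psi(y/\omega_j)|\ge2\beta .
\end{equation}
In particular, $y^*\in\operatorname{int}I_j$. If all levels are good, the cells $I_1\supset\dots\supset I_\ell$ are therefore nested.

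\medskip\noindent\emph{Locality of the replies.} Call $f_i'(x)$ the \emph{price} of a reply $x$ from worker $i$. The reply \emph{hits} level $j$ if its price lies in $I_j$. Let $\mathcal U_j(\tau)$ be the set of workers that have not hit level $j$ in the first $\tau$ exchanges.

The function $\psi$ vanishes at the integers and has integral zero over a period. Hence changing $\xi_{i,I_j}$ leaves the closed interval $s_i(I_j)$ unchanged, and leaves $f_i$ unchanged outside that interval. A reply outside the interval remains a local minimizer of its subproblem, and hence the unique minimizer.

By induction over the subproblems, we obtain the following fact for every fixed set $\mathcal U$. The event $\mathcal U_j(\tau)=\mathcal U$, and on that event all replies in the first $\tau$ exchanges, do not depend on $(\xi_{i,I_j})_{i\in\mathcal U}$. We may thus condition on $\mathcal U_j(\tau)=\mathcal U$, on $b$, on the random choices of the method and on all other coefficients. Under this conditioning those replies are fixed, while the coefficients $(\xi_{i,I_j})_{i\in\mathcal U}$ remain independent and uniform.

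\medskip\noindent\emph{Few exchanges skip a level.} For $j<\ell$ and $\tau\le\bar\tau$, call the pair $(j,\tau)$ \emph{lucky} if level $j$ is good, $|\mathcal U_j(\tau)|\ge\eta N$, and some reply in exchange $\tau$ has a price $y$ with $|y-y^*|\le\omega_{j+1}$.

Condition as above, with level $j$ good and $|\mathcal U|\ge\eta N$, and fix one price $y$ of exchange $\tau$. By \eqref{eq:roots} and $B\ge1/\beta$, the inequality $|y-y^*|\le\omega_{j+1}$ is possible only if $|y-y^j|\le2\beta\omega_j$. It also requires
\[
\Big|\frac1N\sum_{i=1}^Ns_i(y)-b\Big|\le\frac32\,\omega_{j+1}.
\]
By \eqref{eq:good}, the expression inside the absolute value is an affine function of $\sum_{i\in\mathcal U}\xi_{i,I_j}$, with slope at least $2\beta^2\omega_j/N$ in absolute value. This sum has a log-concave density. A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \cite[Lemma~5.5]{lovasz}, so here it is at most $2/\sqrt{\eta N}$.

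Each pair is therefore lucky with probability at most $3Q\sqrt N/(B\beta^2\sqrt\eta)$. There are at most $\ell^2N$ pairs, and the choice of $B$ makes the expected number of lucky pairs at most $\eta N/10$. So, with probability at least $4/5$, all levels are good and at most $\eta N$ pairs are lucky.

We claim that on this event
\begin{equation}\label{eq:unhit}
|\mathcal U_\ell(\bar\tau)|\ge\eta N .
\end{equation}
Suppose not, and let $\tau_j$ be the first exchange after which $|\mathcal U_j|<\eta N$. Since the cells are nested, $\tau_1\le\dots\le\tau_\ell\le\bar\tau$. Clearly $\tau_1>(1-\eta)N$.

More than $(1-\eta)N$ of the first $\tau_{j+1}$ exchanges hit level $j+1$. Every such exchange before $\tau_j$ gives a lucky pair, because $y^*\in I_{j+1}$. So at most $\eta N+1\le2\eta N$ of them occur by time $\tau_j$, and $\tau_{j+1}-\tau_j>(1-3\eta)N$. Summing over $j$ gives $\tau_\ell>(1-3\eta)\ell N\ge\bar\tau$, a contradiction.

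\medskip\noindent\emph{The error of the output.} Put $\chi=\beta\omega_\ell\,\psi(y^\ell/\omega_\ell)$, so that
\[
s_i(y^\ell)=s_i^\ell(y^\ell)+\chi\,\xi_{i,I_\ell}.
\]
If level $\ell$ is good, then $|\chi|\ge4\beta^2\omega_\ell$. By Chebyshev's inequality, $|\frac1N\sum_{i=1}^N\xi_{i,I_\ell}|\le2/\sqrt N$ except with probability $1/12$. In that case $|y^*-y^\ell|\le4|\chi|/\sqrt N$. For $C$ large, it follows that
\begin{equation}\label{eq:close}
|x_i^*-s_i(y^\ell)|\le\frac{6|\chi|}{\sqrt N}\le\frac{|\chi|}{100}\qquad\text{for all }i.
\end{equation}

Next, condition as in the locality step, with $j=\ell$, $\tau=\bar\tau$ and level $\ell$ good. This fixes the output $\hat\vx$. For each $i\in\mathcal U$, the inequality $|\hat x_i-s_i(y^\ell)|\le|\chi|/50$ has probability at most $1/50$. By Markov's inequality, it holds for at most half of $\mathcal U$, except with probability $1/25$.

The excluded events have total probability at most $\frac15+\frac1{12}+\frac1{25}<\frac13$. Outside them, \eqref{eq:unhit} and \eqref{eq:close} show that at least $\eta N/2$ workers have $|\hat x_i-x_i^*|\ge|\chi|/100$. Strong convexity and $f_i'(x_i^*)=y^*$ then give
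\[
\frac1N\sum_{i=1}^Nf_i(\hat x_i)-v(b)-y^*\Big(\frac1N\sum_{i=1}^N\hat x_i-b\Big)\ \ge\ \frac1{3N}\sum_{i=1}^N(\hat x_i-x_i^*)^2\ \ge\ \frac{\eta\chi^2}{6\cdot10^4}.
\]
Since $|y^*|\le1$, the left side is at most twice the error. So the error is at least an absolute constant times $\eta\,\ell^{-4}B^{-2(\ell-1)}$. As $B^2\le4\cdot10^{14}\ell^8Q^2N\eta^{-3}$, this exceeds \eqref{eq:lower} when $C$ is large enough. \qed

\end{document}
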